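# Packing, thresholding and the cost of adaptation at a random point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a function of unknown smoothness at a fixed point costs a logarithmic factor in risk. We determine the cost when the point is drawn from an arbitrary probability measure $\mu$ on $[0,1]^d$. The minimax $\mu$-measure of the set where the risk exceeds $\{2d+o(1)\}\log L$ times the ideal local risk is, up to a constant factor, the largest mass carried by cubes that remain disjoint when dilated by $L$. The constant $2d$ is exact, and the result is uniform in $\mu$. It gives a necessary and sufficient condition for adaptation at bounded cost, which holds for regular measures of every dimension $s>0$.

If the measure is regular but unknown, there is a critical dimension. The cost remains bounded for $s>d/2$ and has exact order $\log\log n$ for $s<d/2$.

*Keywords:* adaptive estimation; covering lemmas; fractal measures; minimax estimation; oracle inequalities

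## 1. Introduction

Suppose that we observe
$$Y(\mathrm dt)=f(t)\,\mathrm dt+\epsilon W(\mathrm dt),\qquad t\in\mathbb R^d,$$
where $W$ is white noise and $f$ is a locally square-integrable Borel function. Donoho and Johnstone (1996) traced the logarithmic cost of estimating $f(0)$ adaptively to scalar minimax problems with weighted risk. They isolated two phenomena. The minimax values are governed by a logarithm which one-dimensional subproblems already produce, and a single threshold rule serves for all their problems.

An estimate is seldom wanted at one point only. It may be wanted on a grid of sites, along a curve, or over a region, and the smoothness of $f$ may differ from each of these points to the next. Any one point can be made to pay the logarithm. We ask how many can be made to pay it *for the same function*.

We describe the points of interest by a probability measure $\mu$. The first phenomenon then has an exact counterpart for every $\mu$: the cost is a logarithm, determined by independent two-point subproblems, whose argument is read from the geometry of $\mu$. The second holds only in part. One rule adapts at bounded cost for all regular measures of dimension $s>d/2$, and no rule does so for $s<d/2$.

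Section 2 gives the background and states the results. Sections 3–5 treat a known measure, and Sections 6 and 7 an unknown one. Two geometric lemmas are proved in the Appendix.

## 2. Outline of results

Lepskii (1991) and Brown and Low (1996) showed that adaptation at a fixed point has a logarithmic cost. Exact constants were found by Lepski and Spokoiny (1997) and Klemelä and Tsybakov (2001). Many procedures match an ideal local bandwidth at every point up to such a factor; see Lepski *et al.* (1997), Goldenshluger and Nemirovski (1997), Gach *et al.* (2013) and Chatterjee *et al.* (2024). For integrated risk over a smoothness class, pooling neighbouring coefficients removes the factor (Hall *et al.* 1998; Cai 1999).

The closest earlier work is Cai and Low (2005). They find the order of the cost for risk averaged over a shrinking interval, with $f$ ranging over Hölder classes. Here $f$ and $\mu$ are arbitrary, and each point is compared with its own ideal risk. The idea of exempting a small proportion of points appears, for confidence bands, in Cai *et al.* (2014).

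### 2.1. A weighted minimax problem

Let $|\cdot|$ be the maximum norm and $B(t,h)$ the closed cube of centre $t$ and radius $h$. Fix $m\ge0$; *polynomial* will mean polynomial of degree at most $m$. Let $K$ be the polynomial for which $\int_{B(0,1)}KP=P(0)$ for all polynomials $P$. The local least-squares estimate and its variance are
$$F(t,h)=h^{-d}\int_{B(t,h)}K\Big(\frac{w-t}h\Big)Y(\mathrm dw),\qquad \sigma^2(h)=\epsilon^2K(0)h^{-d}.$$
Its bias is at most a constant times
$$\beta(t,h)=\inf_{P:\,P(t)=f(t)}\|f-P\|_{L^\infty(B(t,h))}.$$
Fix a finest bandwidth $\delta\in(0,1)$ and write $n=\delta^{-d}$. Under the usual calibration $\epsilon^2\asymp1/n$ this is the sample size, but we assume no relation between $\epsilon$ and $n$. In the spirit of Donoho and Johnstone (1994), define the *ideal risk*
$$R(f,t)=\inf_{\delta\le h\le1}\{\beta^2(t,h)+\sigma^2(h)\},$$
and the *cost* of an estimator,
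$$\operatorname{cost}(\hat f,f,t)=\mathrm E_f\{\hat f(t)-f(t)\}^2/R(f,t).$$
Set the cost to zero if $R=\infty$. If $f$ has Hölder smoothness $\alpha\le m+1$ at $t$, the usual calibration gives $R(f,t)=O(n^{-2\alpha/(2\alpha+d)})$, with no logarithm.

For a Borel probability measure $\mu$ on $[0,1]^d$, our problem is to evaluate
$$\Psi_\mu(x)=\inf_{\hat f}\sup_f\ \mu\{t:\operatorname{cost}(\hat f,f,t)>x\}.$$
The answer involves the packing function
$$\Phi_\mu(L)=\sup\Big\{\sum_i\mu(B(y_i,r_i)):\ \delta\le r_i\le 1/L,\ \text{the cubes }B(y_i,Lr_i)\text{ are disjoint}\Big\}.$$
The supremum is over finite families, and is zero if $L>1/\delta$.

**Theorem 1** *For each $\eta\in(0,1)$ there are $C$ and $L_0$, depending only on $d,m,\eta$, such that for all $\mu,\epsilon,\delta$ and all $L\ge L_0$,*
$$\Psi_\mu\{(1-\eta)\,2d\log L\}\ge\tfrac12\Phi_\mu(L),\tag{2.1}$$
$$\Psi_\mu\{(1+\eta)\,2d\log L\}\le C\,\Phi_\mu(L).\tag{2.2}$$

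The upper bound is attained by repeated soft thresholding. The thresholds depend on $\mu$, on $L$ and on the data.

### 2.2. Consequences

Let $x_\mu(u)=\inf\{x:\Psi_\mu(x)\le u\}$. This is the least cost that can be guaranteed outside a set of measure $u$. For $0<s\le d$, let $\mathcal M(s,A)$ be the class of probability measures on $[0,1]^d$ that are *regular of dimension $s$*:
$$A^{-1}r^s\le\mu(B(t,r))\le Ar^s,\qquad t\in\operatorname{supp}\mu,\quad 0<r\le1.$$
Examples are volume, area on a compact smooth surface, and the natural measure on a self-similar Cantor set.

**Corollary 1**

(a) *Over any family of pairs $(\mu,\delta)$, the quantity $x_\mu(u)$ is bounded for each $u>0$ if and only if $\Phi_\mu(L)\to0$ uniformly as $L\to\infty$.*

(b) *If $\mu\in\mathcal M(s,A)$, then as $u\to0$ and $n\to\infty$,*
$$x_\mu(u)\sim2\min\{(d/s)\log(1/u),\ \log n\}.$$

(c) *If $\mu$ is uniform on a grid of $k^d$ points with spacing $1/k$, and $0<u<1/2$ is fixed, then $x_\mu(u)\sim2\log(n/k^d)$ as $n/k^d\to\infty$.*

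***Proof.*** Part (a) is immediate. If $B(y,r)$ contains a point $t$ of the support and $L\ge2$, then $B(y,r)\subset B(t,2r)$ and $B(t,Lr/2)\subset B(y,Lr)$. In case (b), comparing these masses gives $\Phi_\mu(L)\le CL^{-s}$, and a single cube gives the reverse inequality for $L\le1/\delta$. In case (c) the comparison gives $\Phi_\mu(L)\le C(k\delta L)^{-d}$, while $\Phi_\mu(L)=1$ for $L<1/(2k\delta)$. Now apply Theorem 1. □

The case $k=1$ of (c) is the familiar $2\log n$ at a fixed point. The number of sites does not by itself determine the cost. A grid of $n^{0.99}$ sites still forces a logarithm, whereas $n^{0.01}$ sites arranged as a Cantor set down to scale $\delta$ permit bounded cost.

### 2.3. An unknown measure

The set of interest may be chosen by a later user of the estimate, or may be a feature of $f$ itself. This leads to
$$\Psi_{s,A}(x)=\inf_{\hat f}\ \sup_{\mu\in\mathcal M(s,A)}\ \sup_f\ \mu\{t:\operatorname{cost}(\hat f,f,t)>x\}.$$

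**Theorem 2** *With positive constants $c,C$ depending only on $d,m,s,A$, the following hold.*

(a) *If $s>d/2$, then $\Psi_{s,A}(x)\le Ce^{-cx}$.*

(b) *For every $s>0$, $\Psi_{s,A}(x)\le C(1+\log n)^2e^{-cx}$.*

(c) *If $s<d/2$ and $A\ge A_0(d,s)$, then $\Psi_{s,A}(c\log\log n)\ge1/4$ for all large $n$.*

Thus below dimension $d/2$, ignorance of $\mu$ raises the cost from a constant to exact order $\log\log n$. We have not determined the order at $s=d/2$.

All these problems are unchanged when $Y$, $f$ and $\hat f$ are divided by $\epsilon$. From now on $\epsilon=1$.

## 3. Lower bound on $\Psi_\mu$

We use Lepskii's two-point argument in many cubes at once. Put
$$\eta'=\eta/8,\qquad S=(1-\eta')2d\log L,\qquad x=(1-\eta)2d\log L.$$
Let $G=K1_{B(0,1+\zeta)}$. Since $\int_{B(0,1)}K^2=K(0)$, we can fix $\zeta\in(0,1)$ so that $K(w)^2/\|G\|_2^2\ge(1-\eta')K(0)$ for $|w|\le\zeta$.

Take a family $(y_i,r_i)$ as in the definition of $\Phi_\mu(L)$, and set
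$$h_i=r_i/\zeta,\qquad g_i(w)=S^{1/2}h_i^{-d/2}G\{(w-y_i)/h_i\}/\|G\|_2.$$
Then $\|g_i\|_2^2=S$. For large $L$, $g_i$ is supported in $B(y_i,Lr_i)$ and $\delta\le h_i\le1$. Consider the functions $\sum_i\xi_ig_i$ with $\xi_i\in\{0,1\}$.

Fix $t\in B(y_i,r_i)$ and all the bits other than $\xi_i$. Call the two remaining functions $f^0$ and $f^1$. The first vanishes on $B(t,Lr_i/2)$, and the second is a polynomial on $B(t,h_i)$. Hence
$$R(f^0,t)\le CL^{-d}\sigma^2(h_i),\qquad R(f^1,t)\le\sigma^2(h_i),\qquad g_i(t)^2\ge(1-\eta')S\sigma^2(h_i).$$

Suppose that $\operatorname{cost}(\hat f,f^0,t)\le x$. By Chebyshev's inequality, the event $|\hat f(t)|>\eta'|g_i(t)|$ has probability at most $CL^{-d}$ under $f^0$. The upper $CL^{-d}$-quantile of $N(0,1)$ is asymptotic to $(2d\log L)^{1/2}$, and so exceeds $S^{1/2}$ by an amount tending to infinity. By the Neyman–Pearson lemma, the event has probability at most $\eta'$ under $f^1$ once $L\ge L_0$. Therefore
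$$\mathrm E_{f^1}\{\hat f(t)-f^1(t)\}^2\ge(1-\eta')^3g_i(t)^2>xR(f^1,t).$$

So if the bits are independent and fair, each $t\in\bigcup_iB(y_i,r_i)$ has cost greater than $x$ with probability at least $1/2$. Integrating in $t$ proves (2.1).

## 4. Thresholding across bandwidths

All our upper bounds use one estimator, with different thresholds. It is a variant of the confidence-interval rules of Lepskii (1991) and Goldenshluger and Nemirovski (1997).

Fix $\gamma\in(0,1/2]$ and an integer $q\ge1$. Let $p$ be the least integer with $e^{-\gamma dp/2}\le\gamma$. Constants may depend on $d,m,\gamma,q$, and $M$ will be large in terms of these. Let $h_l=e^{-\gamma l}$ for $0\le l\le J$, where $J$ is the first index with $h_J\le\delta$. Suppressing $t$, write
$$F_l=F(t,h_l)=f_l+\sigma_lz_l,\qquad \sigma_l=\sigma(h_l),\quad z_l\sim N(0,1).$$
The reproducing property of $K$ gives $\operatorname{cov}(F_j,F_l)=\sigma_j^2$ for $j\le l$. The differences $F_l-F_{l-1}$ are therefore uncorrelated. Define the *contrasts*
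$$X_{lg}(t)=(F_l-F_{l-g})/\sigma_l,\qquad 1\le g\le\min(p,l).$$
They have variance at most one, and are unchanged when a polynomial is added to $f$. Put $\Delta_l(t)=\max_g|\mathrm EX_{lg}(t)|$ and $\Delta_0=0$.

*Block $b$* consists of the $l$ with $M^{-b-1}<h_l\le M^{-b}$. We consider only nonempty blocks, and these satisfy $M^{1-b}\ge\delta$. A block has at most $C\log M$ contrasts at each point $t$, and they use only the data in $B(t,e^{\gamma p}M^{-b})$.

Given data-dependent integers $D_b(t)\ge q$, define thresholds by
$$\tau_l^2=2d(1+\gamma)(D_b+4)\log M,\qquad l\text{ in block }b.$$
Let $\hat f_0=F_0$, and let $\hat f_l$ be the point of $[F_l-\tau_l\sigma_l,F_l+\tau_l\sigma_l]$ nearest to $\hat f_{l-1}$. Equivalently, $\hat f_l-\hat f_{l-1}$ is obtained by soft thresholding $F_l-\hat f_{l-1}$. Our estimator is $\hat f(t)=\hat f_J$.

For the analysis, put
$$x_*=2d(1+\gamma)(q+5)\log M,\qquad G_b=\{t:\Delta_l(t)^2>x_*\text{ for some }l\text{ in block }b\},$$
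$$\varrho(t)=\sup\Big\{h\le1:\ \min_P\int_{B(t,h)}(f-P)^2\le1\Big\}.$$
The function $\varrho$ is positive. It is 1-Lipschitz, because the minimum increases with the cube. Since $\varrho(t)\ge\min\{h,\beta(t,h)^{-2/d}/2\}$ for each $h\le1$,
$$\varrho(t)^{-d}\le CR(f,t).\tag{4.1}$$
Let $i_0=i_0(t)\ge2$ be the least integer with $4M^{1-i_0}\le\varrho(t)$. Then $M^{-i_0}>\varrho(t)/(4M^2)$.

The next lemma asks that thresholds be high where $f$ is nearly polynomial, and low where there is a large contrast.

**Lemma 1** *Suppose that at the point $t$:*

- **[H]** $\mathrm P(D_{i_0+k}<k)\le2M^{-8dk}$ *for all $k>q$;*
- **[L]** $\mathrm ED_b\le q+1$ *for every $b$ such that $t\in G_b$.*

*Then*
$$\operatorname{cost}(\hat f,f,t)^{1/2}\le e^{\gamma d/2}(1-\gamma)^{-1}x_*^{1/2}+C.$$

***Proof.*** Write $\|\cdot\|$ for the norm in $L^2(\mathrm P)$, and let $e_l=\|\hat f_l-f_l\|/\sigma_l$. We always have $|\hat f_l-f_l|\le\sigma_l(\tau_l+|z_l|)$. Also $\hat f_l$ lies in the convex hull of $\hat f_{l-p},F_{l-p+1},\dots,F_l$. Together these give
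$$|\hat f_l-f_l|\le\sigma_l\min(\Delta_l,\tau_l)+\sigma_l\sum_{0\le g<p}|z_{l-g}|+|\hat f_{l-p}-f_{l-p}|,$$
where terms with negative index are omitted. By [L], $\mathrm E\min(\Delta_l,\tau_l)^2\le x_*$. Thus $e_l\le x_*^{1/2}+p+\gamma e_{l-p}$, and
$$e_l\le(x_*^{1/2}+p)/(1-\gamma).\tag{4.2}$$

Now fix $h\in[\delta,1]$, and let $j$ be the first index with $h_j\le h$. Then $\sigma_j\le e^{\gamma d/2}\sigma(h)$, and $|f_l-f(t)|\le C\beta(t,h)$ for $l\ge j$. Projection onto an interval satisfies
$$|\hat f_l-f(t)|\le\max\{|\hat f_{l-1}-f(t)|,\ |F_l-f(t)|-\tau_l\sigma_l\}.$$
Iterating from $j$ gives
$$\|\hat f(t)-f(t)\|\le C\beta(t,h)+\sigma_je_j+\sum_l\sigma_l\|(|z_l|-\tau_l)_+\|.\tag{4.3}$$

In block $i_0+k$, where $k$ may be negative, $\sigma_l\le C\varrho(t)^{-d/2}M^{d(k+3)/2}$. We use $\mathrm E(|z|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$, and $\|z1_{\mathcal A}\|\le2\mathrm P(\mathcal A)^{1/4}$. By [H], the sum in (4.3) is at most
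$$C\varrho(t)^{-d/2}\log M\sum_{k\in\mathbb Z}M^{d(k+3)/2}\big\{M^{-d(1+\gamma)(\max(k,q)+4)/2}+1_{k>q}M^{-2dk}\big\}.$$
The series is $O(M^{-d/2})$. Combine this with (4.1)–(4.3) and minimize over $h$. □

## 5. Upper bound on $\Psi_\mu$

Choose $\gamma$ and $q$ so that
$$e^{\gamma d}(1+\gamma)(1-\gamma)^{-2}(q+5)/q<1+\eta,$$
and set $M=L^{1/q}$. By Lemma 1, it suffices to construct $D_b$ so that [H] and [L] hold outside a set of measure $C\Phi_\mu(L)$.

If $L>1/\delta$, every block has $b\le q$, and $D_b=q$ works at every point. So assume $L\le1/\delta$. Covering the unit cube by cubes of radius $1/L$ shows that
$$\Phi_\mu(L)\ge L^{-d}.\tag{5.1}$$

Let $E$ be the set of $w\in\operatorname{supp}\mu$ such that
$$\mu(B(w,r))\le\tfrac12\mu(B(w,Lr))\quad\text{for all }r=M^{-j}\in[\delta,1/L],\ j\in\mathbb N.\tag{5.2}$$
Every other point of the support is the centre of a cube $B(w,Lr)$ violating (5.2). By the Besicovitch covering theorem (de Guzmán 1975, Chapter I), those points are covered by $C_d$ families of such cubes, each family disjoint. Hence
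$$\mu(E^c)\le2C_d\Phi_\mu(L).\tag{5.3}$$

### 5.1. Choice of thresholds

We raise the threshold at $t$ only if tests find a large neighbourhood of $t$ nearly free of signal, in the current block and in all finer ones. The tests weight the neighbourhood by $\mu$. As in Dümbgen and Spokoiny (2001), their critical values depend on a ratio of scales.

Fix $t\in\operatorname{supp}\mu$ and $\rho=M^{-i}\ge L\delta$, with $i\ge1$. Define
$$\nu(\mathrm dw)=e^{-|w-t|/\rho}1_{E\cap B(t,M\rho)}(w)\,\mu(\mathrm dw),\qquad \omega=\max_{y\in B(t,M\rho)}e^{-|y-t|/\rho}\mu(B(y,\rho/L)).$$
The maximum exists by upper semicontinuity. Covering by cubes of radius $\rho/L$ gives
$$\nu(\mathbb R^d)\le CM^{d(q+1)}\omega,\qquad \mu(B(t,\rho))\le CL^d\omega.\tag{5.4}$$
Call $i$ *admissible at $t$* if $\mu(B(t,2M\rho))\le e^{M/4}\mu(B(t,\rho))$. In that case (5.4) shows that a maximizer $y$ has $e^{|y-t|/\rho}\le CM^{dq}e^{M/4}$, and so
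$$|y-t|\le M\rho/2.\tag{5.5}$$

Let $b=i+k$ with $k>q$. Regard the contrasts of block $b$ as a Gaussian element $X=(X_{lg}(w))$ of vector-valued $L^2(\nu)$. Let $T$ be the linear map from $f\in L^2(\mathbb R^d)$ to $\mathrm E_fX$, so that $X$ has covariance $TT^*$.

Each contrast combines at most $p$ of the standardized differences $F_l-F_{l-1}$, with coefficients at most one. These differences have orthonormal kernels. Bessel's inequality at each $w$, followed by Fubini's theorem, gives
$$\|T\|^2\le C\sup_y\nu(B(y,e^{\gamma p}M^{-b})).$$
If the cube on the right meets $E\cap B(t,M\rho)$ at $w$, it lies in $B(w,M^{1-b})$. Repeated use of (5.2) gives $\mu(B(w,M^{1-b}))\le2^{2-k/q}\mu(B(w,\rho/L))$. Therefore
$$\|T\|^2\le\lambda^2:=C_12^{-k/q}\omega.$$

Set $a=\{2d(q+2)\log M\}^{1/2}$ if $k\le(\log M)^2$, and $a=0$ otherwise. The test statistic is
$$U=\Big\{\int\sum_{l,g}(|X_{lg}(w)|-a)_+^2\,\nu(\mathrm dw)\Big\}^{1/2}.$$
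It is the distance from $X$ to a convex set, and so is convex and 1-Lipschitz in $X$. The Gaussian concentration and Poincaré inequalities (Boucheron *et al.* 2013) give, for every $f$ and $z>0$,
$$\mathrm P\{\pm(U-\mathrm EU)\ge\lambda z\}\le e^{-z^2/2},\qquad \operatorname{var}U\le\lambda^2.\tag{5.6}$$

Let $v$ be the value of $\mathrm EU^2$ when $f=0$, and let $\kappa_k=8(dk\log M)^{1/2}$. Say that $(t,i,b)$ *passes* if $U\le v^{1/2}+\lambda\kappa_k$.

Define $D_b(t)$ as the largest $k$, $q<k<b$, such that $b-k$ is admissible at $t$ and $(t,b-k,b')$ passes for all $b'\ge b$. If there is no such $k$, or if $t\notin\operatorname{supp}\mu$, put $D_b(t)=q$.

### 5.2. Verification of [H]

For $i=i_0(t)$ the tests use only data in $B(t,\varrho(t)/2)$. On this cube $f$ is within $L^2$ distance one of a polynomial. So $\|\mathrm EX\|\le\lambda$ and $\mathrm EU\le v^{1/2}+\lambda$.

By (5.6), $(t,i_0,i_0+k')$ fails with probability at most $e^{-\kappa_{k'}^2/8}=M^{-8dk'}$. Summing over $k'\ge k$ proves [H] whenever $i_0(t)$ is admissible at $t$. The remaining points are dealt with in the Appendix.

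**Lemma 2** $\mu\{t:i_0(t)\text{ is not admissible at }t\}\le CM^{2d}e^{-M/4}$.

By (5.1), this is at most $\Phi_\mu(L)$ for large $M$.

### 5.3. Verification of [L]

Call $(t,i,i+k)$ *faint* if $\mathrm EU\le v^{1/2}+2\lambda\kappa_k$. This is a property of $f$, not of the data. By (5.6), a triple that is not faint passes with probability at most $M^{-32dk}$.

**Lemma 3** *If $(t,i,i+k)$ is faint, then $\nu(G_{i+k})\le Ck^{-3}\omega$.*

***Proof.*** Suppose first that $k\le(\log M)^2$. Then $(x_*^{1/2}-a)^2\ge c\log M$, and (5.4) gives $v\le CM^{-d}\omega\log M$. By Jensen's inequality,
$$c\,\nu(G_{i+k})\log M\le U(\mathrm EX)^2\le(\mathrm EU)^2\le C(M^{-d}+k2^{-k/q})\,\omega\log M.$$
In this range $M^{-d}\le Ck^{-3}$, and the claim follows.

If $k>(\log M)^2$, then $U=\|X\|$ and $v\le CM^{d(q+1)}\omega\log M$. By (5.6),
$$\begin{aligned}x_*\nu(G_{i+k})&\le\|\mathrm EX\|^2=\mathrm EU^2-v\le4\lambda\kappa_kv^{1/2}+4\lambda^2\kappa_k^2+\lambda^2\\&\le Ck\,2^{-k/(2q)}M^{d(q+1)/2}\,\omega\log M.\end{aligned}$$
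The claim follows because now $M<e^{\sqrt k}$. □

The number $\omega$ involves the mass of a single small cube. We need to sum such masses without losing a factor for the number of scales. The exponential weight in $\nu$ makes this possible.

**Lemma 4** *Let $M\ge8$ and let $Z\subset[0,1]^d$ be Borel. Suppose that each $t\in Z$ has a radius $\rho_t=M^{-i(t)}\in[L\delta,1]$, with $i(t)$ integer-valued and Borel, and a point $y_t\in B(t,M\rho_t/2)$, such that*
$$\int_{\{w\in Z\cap B(t,M\rho_t):\ \rho_w\le\rho_t\}}e^{-|w-t|/\rho_t}\mu(\mathrm dw)\le\theta\,e^{-|y_t-t|/\rho_t}\mu(B(y_t,\rho_t/L)).\tag{5.7}$$
*Then $\mu(Z)\le C\theta\,\Phi_\mu(L)$, where $C$ depends only on $d$.*

The proof is in the Appendix.

For $k>q$, let $Z_k$ be the set of $t\in E$ for which some $b>k$ has these three properties: $t\in G_b$; $b-k$ is admissible at $t$; and $(t,b-k,b')$ is faint for all $b'\ge b$. If $t\in E\cap G_b$ lies in no $Z_k$, then
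$$\mathrm ED_b\le q+\sum_{k>q}kM^{-32dk}\le q+1.$$
So [L] holds on $E\setminus\bigcup_kZ_k$.

For $t\in Z_k$, let $b(t)$ be the least such $b$ and put $\rho_t=M^{k-b(t)}$. Let $y_t$ be a maximizer defining $\omega$; it satisfies (5.5). Every $w\in Z_k$ with $\rho_w\le\rho_t$ belongs to $E\cap G_{b'}$ for some $b'\ge b(t)$. Summing Lemma 3 over these blocks gives (5.7) with $\theta=Ck^{-2}$. By Lemma 4,
$$\sum_k\mu(Z_k)\le C\Phi_\mu(L).$$
Together with (5.3) and Section 5.2, this proves (2.2), and Theorem 1 follows.

## 6. Upper bounds on $\Psi_{s,A}$

Take $\gamma=1/2$ and let $M$ be a large integer. The *cells* of block $b$ are the half-open $M$-adic cubes of side $M^{-b}$. Call a cell *lit* if the supremum of $|X_{lg}(w)|$, over its points $w$ and the contrasts of the block, exceeds $x_*^{1/2}/2$.

When $f=0$ we have $\mathrm E\{X_{lg}(w)-X_{lg}(w')\}^2\le C|w-w'|/h_l$. By Dudley's entropy bound the contrasts have continuous versions, and the supremum has mean at most $C(\log M)^{1/2}$, with $C$ independent of $q$. By Gaussian concentration we can therefore fix $q=q(d,m)$ so large that
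$$\mathrm P_0(I\text{ is lit})\le M^{-18d},\qquad \mathrm P_f(I\text{ is not lit})\le M^{-18d}\ \text{ if }I\cap G_b\ne\varnothing.\tag{6.1}$$
Lemma 1 now bounds the cost by $C\log M$ wherever [H] and [L] hold. Given a large $x$, we take the largest $M$ for which this bound is at most $x$. Bounded values of $x$ are absorbed in the constants of Theorem 2.

Call two cubes of equal side *apart* if their distance exceeds $2e^{\gamma p}$ times that side. If the side is at least $M^{-b}$, cubes that are pairwise apart carry independent contrasts in block $b$.

Let $\mathcal A$ be an event determined by contrasts that use only data in $B(t,\varrho(t)/2)$. Subtracting a polynomial reduces the norm of $f$ on this cube to at most one. The Cauchy–Schwarz inequality, applied to the likelihood ratio, then gives
$$\mathrm P_f(\mathcal A)\le\{e\,\mathrm P_0(\mathcal A)\}^{1/2}.\tag{6.2}$$

### 6.1. Dimension above $d/2$

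For $\rho=M^{-i}$ and $b=i+k$, let $V$ count the lit cells of block $b$ that meet $B(t,\rho)$. At most $CM^{dk}$ cells meet this cube, and they split into boundedly many independent families. By Hoeffding's inequality there is a constant $C_2$ such that, for every $f$,
$$\mathrm P(|V-\mathrm EV|>u_k)\le M^{-20dk},\qquad u_k=C_2M^{dk/2}(k\log M)^{1/2}.$$
Say now that $(t,i,b)$ passes if $V\le\mathrm E_0V+u_k$, and that it is faint if $\mathrm E_fV\le\mathrm E_0V+2u_k$. Define $D_b(t)$ at every $t$ as in Section 5.1, treating all $i$ as admissible. This rule does not involve $\mu$. By (6.2), [H] holds everywhere. As in Section 5.3, [L] holds on $\operatorname{supp}\mu$ outside the sets $Z_k$, now defined with $\operatorname{supp}\mu$ in place of $E$.

A shift cannot increase the centred Gaussian measure of a symmetric convex set (Anderson 1955). So every cell is at least as likely to be lit under $f$ as under $0$. By (6.1), a cell meeting $G_b$ is more likely to be lit by at least $1/2$. For a faint triple at most $4u_k$ such cells meet $B(t,\rho)$, whence
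$$\mu(G_{i+k}\cap B(t,\rho))\le4Au_kM^{-sk}\rho^s.$$

Cover $Z_k$ by repeatedly choosing an uncovered point $t$ with largest $\rho_t$ and taking $B(t,\rho_t)$. The points newly covered lie in $\bigcup_{b'\ge b(t)}G_{b'}$. The chosen cubes $B(t,\rho_t/2)$ are disjoint, so $\sum\rho_t^s\le2^sA$. Therefore
$$\sum_{k>q}\mu(Z_k)\le C\sum_{k>q}\sum_{k'\ge k}u_{k'}M^{-sk'}\le CM^{-(s-d/2)}.$$
This proves Theorem 2(a).

### 6.2. Arbitrary dimension

Here we look for clusters of lit cells, by a renormalization of the kind used in percolation theory. Fix $b$, and say that an $M$-adic cube of side $M^{k-b}$ has *height* $k$. A cube of positive height is *lit* if it has two lit children that are apart.

Let $D_b(t)$ be the largest $k$, $q<k<b$, for which the cube of height $k$ containing $t$ is not lit. If there is none, put $D_b(t)=q$.

Under $f=0$, the probability $p_k$ of being lit at height $k$ obeys $p_k\le M^{2d}p_{k-1}^2$. By (6.1), $p_k\le M^{-16d2^k}$. Hence (6.2) gives [H] everywhere.

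Call a cell *solid* if it meets $G_b$. Call a cube of positive height solid if it has three solid children that are pairwise apart. Such a cube is lit unless at least two of these three children are unlit. The largest probability $\pi_k$ that a solid cube of height $k$ is unlit therefore obeys $\pi_k\le3\pi_{k-1}^2$. By (6.1), $\sum_kk\pi_k\le1$. Thus $\mathrm ED_b(t)\le q+1$ if all the cubes of height less than $b$ that contain $t$ are solid.

If this fails for some $t\in G_b$, then $t$ lies in a solid child of a non-solid cube of some height $k$. A non-solid cube has at most $C$ solid children, with $C$ independent of $M$. At most $CM^{s(b-k)}$ cubes of height $k$ meet $\operatorname{supp}\mu$, and each of their children has mass at most $AM^{-s(b-k+1)}$. So each pair $(b,k)$ contributes mass at most $CM^{-s}$. There are at most $C(1+\log n)^2$ pairs, and Theorem 2(b) follows.

## 7. Lower bound on $\Psi_{s,A}$

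We hide bumps of many different widths along a random Cantor set. The second-moment calculation is of the type used by Ingster and Suslina (2003) and, on trees, by Arias-Castro *et al.* (2008). The exponent $d/2$ corresponds to the square-root boundary between dense and sparse signals in detection.

### 7.1. The prior

Let $s<d/2$ and let $Q$ be a large integer. Choose $c_j\in\{\lfloor Q^s\rfloor,\lceil Q^s\rceil\}$ successively, so that $\Pi_j=c_1\cdots c_j$ stays within a factor two of $Q^{sj}$. We fix $Q$ so that $c_j\ge2$ and $c_j^2Q^{-d}\le1/4$.

Start with the unit cube as generation $0$. Each kept cube of generation $j-1$ keeps $c_j$ of its $Q^d$ children, chosen uniformly and independently of all other choices. Let $\mu$ be the limiting measure obtained by assigning mass $1/\Pi_j$ to each kept cube of generation $j$. Every realization lies in $\mathcal M(s,A_0)$ for some $A_0(d,s)$. The mean of $\mu$ is Lebesgue measure, so almost surely the boundaries of the cubes carry no mass.

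Put $\zeta=1/(40d)$, and let $N$ be the largest integer with $\zeta Q^{-N}\ge\delta$. Then $N\asymp\log n$. Set $S=\frac12\log N$ and $\theta=6/N$. Mark each kept cube of generation $j\in(N/2,N]$ independently with probability $\theta$, and define
$$f=S^{1/2}\sum_I|I|^{-1/2}1_I.$$
Here $|I|$ is volume, and the sum is over the maximal marked cubes.

### 7.2. The data resemble pure noise

Let $\bar{\mathrm P}$ be the marginal law of $Y$, and let $(\mu',f')$ be an independent copy of $(\mu,f)$. Then
$$\mathrm E_0(\mathrm d\bar{\mathrm P}/\mathrm d\mathrm P_0)^2=\mathrm E\exp\int ff'.$$
Condition on a cube $I$ of generation $j$ being kept in both copies, with no strict ancestor marked in either. Write $1+\chi_j$ for the conditional mean of $\exp\int_Iff'$. Thus $\chi_{N+1}=0$.

If $I$ is marked in the first copy, then since $Q^{-d/2}\le1/c_i$ for all $i$,
$$\int_Iff'=S\sum_{I'\subset I}(|I'|/|I|)^{1/2}\le S\sum_{I'\subset I}\mu'(I')/\mu'(I)\le S.$$
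The sums are over the maximal marked cubes of the second copy. The same bound holds with the copies exchanged.

If $I$ is marked in neither copy, only the children kept by both contribute, and they do so independently. Their number $H$ satisfies $H\le c_{j+1}$ and $\mathrm EH=c_{j+1}^2Q^{-d}\le1/4$. So long as $c_{j+1}\chi_{j+1}\le1$, it follows that
$$\chi_j\le2\theta e^S+\mathrm E(1+\chi_{j+1})^H-1\le2\theta e^S+\chi_{j+1}/2.$$
For large $N$, induction gives $\chi_j\le4\theta e^S=24N^{-1/2}$ for all $j$. In particular,
$$\mathrm E_0(\mathrm d\bar{\mathrm P}/\mathrm d\mathrm P_0)^2\le2.\tag{7.1}$$

### 7.3. The bumps are missed

Fix an estimator, and put $x=\zeta^dS/\{10K(0)\}$, which has order $\log\log n$. Let
$$B_0=\{t\in[0,1]^d:\operatorname{cost}(\hat f,0,t)>x\}.$$
If $|B_0|\ge1/4$, some realization has $\mu(B_0)\ge1/4$, and we are done. Assume that $|B_0|<1/4$.

Let $V_j$ be the volume of the set of $t\in[0,1]^d\setminus B_0$ where $|\hat f(t)|>S^{1/2}Q^{dj/2}/2$. Since $R(0,t)=K(0)$, Chebyshev's inequality gives $\mathrm E_0V_j\le Q^{-dj}$. Hence the statistic
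$$\Gamma=\sum_{N/2<j\le N}Q^{dj}V_j/\Pi_j$$
has $\mathrm E_0\Gamma\le2^{1-N/2}$.

Draw $(\mu,f)$, and then draw $Y$ from $\mathrm P_f$ and $t$ from $\mu$ independently. The choices made inside a maximal marked cube do not affect $(f,Y)$. So, given $(f,Y)$, the point $t$ has density $Q^{dj}/\Pi_j$ on each maximal marked cube of generation $j$. By (7.1),
$$\mathrm P\{t\notin B_0,\ f(t)>0,\ |\hat f(t)|>f(t)/2\}\le\bar{\mathrm E}\min(1,\Gamma)\le(2\mathrm E_0\Gamma)^{1/2}\to0.\tag{7.2}$$

Let $\mathcal A$ be the event that $t\notin B_0$ and that $t$ lies in a maximal marked cube, farther than $\zeta$ times its side from its boundary. Then
$$\mathrm P(\mathcal A)\ge(1-e^{-3})(1-2\zeta)^d-\tfrac14>0.65.$$
On $\mathcal A$ the function $f$ is constant on $B(t,\zeta Q^{-j})$, where $j$ is the generation of the cube. Consequently
$$R(f,t)\le K(0)\zeta^{-d}Q^{dj}=f(t)^2/(10x).$$

By (7.2) and Markov's inequality, for large $N$ the triple $(\mu,f,t)$ has probability more than $1/2$ of satisfying both $\mathcal A$ and $\mathrm P_f\{|\hat f(t)|>f(t)/2\}\le1/2$. For such a triple the risk at $t$ is at least $f(t)^2/8>xR(f,t)$. Some realization therefore has
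$$\mu\{t:\operatorname{cost}(\hat f,f,t)>x\}>1/2.$$
This proves Theorem 2(c).

## Appendix

*Proof of Lemma 2*

By Markov's inequality and the definition of $i_0$, the measure in question is at most
$$e^{-M/4}\int\frac{\mu(B(t,\varrho(t)/2))}{\mu(B(t,\varrho(t)/(4M^2)))}\,\mu(\mathrm dt).$$
If $|w-t|\le\varrho(t)/2$, the Lipschitz property gives $\varrho(t)/2\le\varrho(w)\le2\varrho(t)$. By Fubini's theorem the integral is at most
$$\int\mu(\mathrm dw)\int_{B(w,\varrho(w))}\frac{\mu(\mathrm dt)}{\mu(B(t,\varrho(w)/(8M^2)))}.$$
Partition $B(w,\varrho(w))$ into at most $CM^{2d}$ cubes of side at most $\varrho(w)/(8M^2)$. For $t$ in one of these cubes, the denominator is at least the mass of that cube. So each cube contributes at most one to the inner integral. □

*Proof of Lemma 4*

We remove the points of $Z$ in stages, one for each of the finitely many radii, starting with the largest. At the stage of radius $\rho$, all remaining points $w$ will have $\rho_w\le\rho$. Write $\mu_\rho(y)=\mu(B(y,\rho/L))$.

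Among the remaining points of radius $\rho$, choose a maximal set $\mathcal T$ with mutual distances greater than $\rho$. Go through the points $y_t$, $t\in\mathcal T$, in decreasing order of $\mu_\rho(y_t)$. Retain each one that is farther than $2\rho$ from all those already retained, and call the retained set $\mathcal Y_\rho$. Every $y_t$ is then within $2\rho$ of some $y\in\mathcal Y_\rho$ with $\mu_\rho(y)\ge\mu_\rho(y_t)$.

Remove the remaining points of $Z$ that lie in
$$\bigcup_{t\in\mathcal T}B(t,\rho)\ \cup\bigcup_{y\in\mathcal Y_\rho}B(y,4\rho).$$
By maximality of $\mathcal T$, no point of radius $\rho$ survives.

By (5.7), the mass removed with the first union is at most
$$e\theta\sum_{t\in\mathcal T}e^{-|y_t-t|/\rho}\mu_\rho(y_t)\le e^3\theta\sum_{y\in\mathcal Y_\rho}\mu_\rho(y)\sum_{t\in\mathcal T}e^{-|y-t|/\rho}\le C\theta\sum_{y\in\mathcal Y_\rho}\mu_\rho(y),$$
because $\mathcal T$ is $\rho$-separated.

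For the second union, let $y=y_t\in\mathcal Y_\rho$. Then $B(y,4\rho)\subset B(t,M\rho)$, and on $B(y,4\rho)$ the integrand in (5.7) is at least $e^{-4}e^{-|y-t|/\rho}$. The mass removed with this cube is therefore at most $e^4\theta\mu_\rho(y)$. Summing over the stages,
$$\mu(Z)\le C\theta\sum_\rho\sum_{y\in\mathcal Y_\rho}\mu(B(y,\rho/L)).$$

It remains to check that the cubes $B(y,\rho)$ are disjoint. Within a stage this holds by construction. Let $y\in\mathcal Y_\rho$, and let $y'=y_{t'}$ be retained at a later stage $\rho'\le\rho/M$. The point $t'$ survived the earlier stage, so $|t'-y|>4\rho$. Also $|y'-t'|\le M\rho'/2\le\rho/2$. Hence $|y-y'|>\rho+\rho'$.

The double sum is thus at most $\Phi_\mu(L)$. □
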